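\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mbE}{\mathbb{E}}
\newcommand{\mcB}{\mathcal{B}}
\DeclareMathOperator{\arcosh}{arcosh}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{proofsketch}{Proof Sketch}

\title{Optimal Composition for Rao Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rao differential privacy (DP) bounds the Rao distance between the outputs of a mechanism on adjacent datasets. Soto showed that independent releases with budgets $\theta_i$ have total budget $\sqrt{\sum\theta_i^2}$. The best guarantee previously available from these budgets multiplies Hellinger affinities and then converts to $(\epsilon,\delta)$-DP. In this paper we determine the optimal guarantee. For any number of mechanisms, arbitrary budgets and every $\epsilon\geq0$, we give the smallest valid $\delta$ in terms of the root of one monotone scalar equation. It is strictly below the previous bound whenever there are at least two mechanisms, and Bernoulli mechanisms attain it. The previous bound turns out to be the exact cost of adaptive composition. For many small releases the worst case is Poisson rather than Gaussian.
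\end{abstract}

\section{Introduction and Motivation}
A dataset is rarely analyzed only once, so a definition of privacy needs a rule for combining several releases. For $(\epsilon,\delta)$-differential privacy (DP) \citep{dwork2006our} the optimal rule is known. \citet{kairouz} found it for equal budgets, and \citet{murtagh} for unequal budgets, where they showed that evaluating it is $\#$P-hard.

\citet{soto} introduced Rao DP, which compares output distributions by the Rao distance. The central result of that paper is that independent mechanisms with budgets $\theta_i$ have total budget $\sqrt{\sum\theta_i^2}$. As a statement about distance in a product family this is an identity. It leaves open how much an adversary can learn from the releases, because a single total budget forgets that they were independent.

The best previous answer comes from the Hellinger distance. \citet[Theorem 10]{deng} compose Hellinger budgets by multiplying affinities. The optimal conversion of one such budget to DP is given by \citet[Appendix C.2]{balle}; see also \citet[Proposition 16]{deng}. At $\epsilon=0$ this is the classical inequality of \citet{lecam} for product measures. Each of the two steps is sharp. We show that their combination never is, and we find the exact answer.

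The closest extremal problem we know is to maximize $\mbE(X_1+\dots+X_k-t)_+$ over independent variables with given means and variances. It is the formal limit of our problem as the total budget and $\epsilon$ tend to zero. \citet{li} propose two-point laws of equal range as its extremizers, and our extremizers are the analogue for finite budgets. An inequality for independent sums also underlies the work of \citet{lebedev} on squared degrees in hypergraphs. Our proofs use neither paper.

Our contributions are the following.
\begin{enumerate}
\item We determine the optimal $(\epsilon,\delta)$ guarantee for independent Rao DP mechanisms, with no restriction on their number, their budgets or $\epsilon$.
\item We determine the optimal guarantee under adaptive composition, and show that it is strictly weaker.
\item We identify the extremal mechanisms and their Poisson limit. In particular, Rao DP and Gaussian DP do not measure the same thing, as Soto suspected they might, even in the limit of many small releases.
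\end{enumerate}

\section{Background}
We first recall approximate DP, and then the Rao distance and the known bound.

\subsection{Differential Privacy}
Write $D\sim D'$ for adjacent datasets and $f_D$ for the output distribution of a mechanism.

\begin{definition}[\citealp{dwork2006our}]
A mechanism is $(\epsilon,\delta)$-DP if $f_{D'}(S)\leq e^\epsilon f_D(S)+\delta$ for all $D\sim D'$ and all events $S$.
\end{definition}

We abbreviate $P=f_D$ and $Q=f_{D'}$. For $\epsilon=0$ the definition bounds the total variation distance $\mathrm{TV}(P,Q)$. The \emph{composition} of $k$ mechanisms runs them independently, which gives $P=\bigotimes P_i$ and $Q=\bigotimes Q_i$. This is the setting of \citet{soto}. In \emph{adaptive composition} the budgets are fixed, but each mechanism may depend on the earlier outputs.

\subsection{Rao's distance}
The Rao distance $d_R$ in a regular family is the path distance of the Fisher information metric \citep{rao}.

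\begin{definition}[\citealp{soto}]
A mechanism is $\theta$-Rao DP if $d_R(f_D,f_{D'})\leq\theta$ for all $D\sim D'$.
\end{definition}

The \emph{affinity} of a pair is $B(P,Q)=\int\sqrt{dP\,dQ}$. The map $p\mapsto2\sqrt p$ preserves path lengths and takes values in a sphere of radius $2$ in $L^2$. Hence
\[
d_R(P,Q)\geq2\arccos B(P,Q),
\]
with equality for the Bernoulli family and for the family of all distributions. Soto uses parametric families for composition and the sphere for post-processing. Our results hold under either reading: the upper bounds use only $B\geq\cos(\theta/2)$, and the lower bounds use Bernoulli mechanisms. Budgets $\theta\geq\pi$ allow every Bernoulli pair, so we assume $0<\theta_i<\pi$ and write $B_i=\cos(\theta_i/2)$.

\begin{example}\label{ex:B}
For $0<u\leq G$ put $c=G-u$, $v=G+c$, $\pi_0=\sinh v/\sinh2G$ and $\pi_1=\sinh u/\sinh 2G$. The \emph{Bernoulli pair} $\mcB(G,u)$ on $\{0,1\}$ is
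\[
P=(e^{u}\pi_0,\;e^{-v}\pi_1),\qquad Q=(e^{-u}\pi_0,\;e^{v}\pi_1).
\]
Its half privacy loss $\ell=\frac12\log(Q/P)$ takes the values $-u$ and $v$. Its affinity satisfies
\begin{equation}\label{eq:aff}
B=\frac{\cosh c}{\cosh G},\qquad \cosh v-B=\sinh v\tanh G .
\end{equation}
For fixed $B\in(0,1)$ there is one such pair for each $G\geq\arcosh(1/B)$, and $dc/dG=\tanh G/\tanh c>1$. So as $G$ increases, $u$ strictly decreases and $v$ strictly increases to infinity.
\end{example}

The known conversion is the following.

\begin{lemma}[\citealp{lecam,balle}]\label{lem:old}
If $B(P,Q)\geq B>0$, then
\[
\sup_S\,[Q(S)-e^\epsilon P(S)]\leq\bar\delta(\epsilon;B):=\tfrac12\Big(1-e^\epsilon+\sqrt{(1+e^\epsilon)^2-4e^\epsilon B^2}\Big).
\]
For a pair of affinity $B$ with positive masses on a finite set, equality holds exactly when $|\ell-\epsilon/2|$ is constant.
\end{lemma}
\begin{proof}
With densities $p,q$, the left side is $\frac12(1-e^\epsilon+\int|q-e^\epsilon p|)$. Apply Cauchy--Schwarz to the factors $|\sqrt q-\sqrt{e^\epsilon p}|$ and $\sqrt q+\sqrt{e^\epsilon p}$. Their ratio is $\tanh(|\ell-\epsilon/2|/2)$.
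\end{proof}

Affinities multiply, so the best previous bound for a composition is $\bar\delta(\epsilon;\prod B_i)$. It is at least as strong as the conversion of Soto's total budget $\theta=\sqrt{\sum\theta_i^2}$. Indeed $\prod B_i\geq\cos(\theta/2)$ for $\theta<\pi$, because $-\log\cos\sqrt x$ is convex and vanishes at $0$.

\section{Optimal Guarantees for Rao Differential Privacy}
We now state the main theorem and compare it with adaptive composition.

\subsection{Composition}
Given $\epsilon\geq0$, define $G$ and $u_1,\dots,u_k$ by
\begin{equation}\label{eq:G}
u_i=G-\arcosh(B_i\cosh G),\qquad \frac\epsilon2+\sum_{i=1}^ku_i=G .
\end{equation}
There is exactly one solution. At the smallest admissible $G$ one of the $u_i$ equals $G$, and each $u_i$ is positive and decreasing in $G$.

\begin{theorem}\label{thm:main}
The composition of $k$ mechanisms with Rao budgets $\theta_1,\dots,\theta_k$ is $(\epsilon,\delta(\epsilon))$-DP for every $\epsilon\geq0$, where
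\begin{equation}\label{eq:main}
\delta(\epsilon)=1-e^\epsilon+2e^{\epsilon/2}\sinh G\,\prod_{i=1}^k\frac{\sinh(2G-u_i)}{\sinh2G}.
\end{equation}
For every $\epsilon\geq0$ there are mechanisms with these budgets for which no smaller $\delta$ is valid.
\end{theorem}

\begin{proofsketch}
Appending one Bernoulli pair reduces the upper bound to $\epsilon=0$. Suppose it fails there, and choose budgets and mechanisms that violate it by the largest amount. The optimality conditions give, under both $P$ and $Q$, the probability that a given mechanism is pivotal for the best test. H\"older's inequality then bounds this probability along the exponential path from $P$ to $Q$. An estimate proved for one mechanism at a time dominates the rate of change of the test's power by an exact derivative. Integrating gives a contradiction.
\end{proofsketch}

The upper bound is proved in Appendix~\ref{app:proofs}, and equality in Section~\ref{ss:bern}. At $\epsilon=0$ the theorem gives the exact maximum of the total variation distance between product measures with given marginal Hellinger distances.

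\subsection{Adaptivity and Post-Processing}
An $(\epsilon,\delta)$ guarantee is preserved by randomized maps, so \eqref{eq:main} holds for every post-processing of the $k$ releases. Using the outputs to choose later mechanisms has a cost.

\begin{theorem}\label{thm:adapt}
Under adaptive composition the smallest valid $\delta$ is $\bar\delta(\epsilon;\prod B_i)$. If $k\geq2$, then
\[
\delta(\epsilon)<\bar\delta\big(\epsilon;{\textstyle\prod} B_i\big)\qquad\text{for all budgets and all }\epsilon\geq0.
\]
\end{theorem}
\begin{proof}
Integrating out the outputs from last to first shows that the transcripts have affinity at least $\prod B_i$, as in \citet{deng}. Lemma~\ref{lem:old} gives the upper bound.

For equality, put $G_0=\epsilon/2$ and $\cosh G_i=\cosh G_{i-1}/B_i$. We keep the half privacy loss after $i$ outputs in $\{\epsilon/2\pm G_i\}$. Initially it is $0=\epsilon/2-G_0$. If it is $\epsilon/2-G_{i-1}$, use the pair $\mcB(G_i,G_i-G_{i-1})$, which has affinity $B_i$. Otherwise use the same pair with $P$ and $Q$ exchanged. In both cases the new loss is $\epsilon/2\pm G_i$. The transcripts have affinity $\prod B_i$ and meet the equality condition of Lemma~\ref{lem:old}.

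The composition attaining $\delta(\epsilon)$ in Section~\ref{ss:bern} also has affinity $\prod B_i$. Its privacy loss takes $k+1\geq3$ values, so Lemma~\ref{lem:old} is strict for it.
\end{proof}

A gap between the two kinds of composition was found earlier for bounded range mechanisms by \citet{ddr}.

\section{Mechanisms}
Theorem~\ref{thm:main} covers any combination of the Laplace, Gaussian and generalized Gaussian mechanisms calibrated by \citet{soto}. Here we describe the mechanisms for which it is exact and compare them with the Gaussian.

\subsection{Bernoulli mechanism}\label{ss:bern}
\begin{definition}
Let $b(D)\in\{0,1\}$ differ on some adjacent datasets, and let $(P,Q)=\mcB(G,u)$. The Bernoulli mechanism samples from $P$ if $b(D)=0$ and from $Q$ if $b(D)=1$.
\end{definition}

\begin{theorem}
With $G,u_i$ as in \eqref{eq:G}, the Bernoulli mechanisms $\mcB(G,u_i)$ for a common $b$ have budgets $\theta_i$, and their composition attains \eqref{eq:main}.
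\end{theorem}
\begin{proof}
Their affinities are $B_i$ by \eqref{eq:aff}. Let $\Pi$ be the product in \eqref{eq:main}, and let $S$ be the event that some output is $1$. Then $P(S^c)=e^{G-\epsilon/2}\Pi$ and $Q(S^c)=e^{-G+\epsilon/2}\Pi$. So $Q(S)-e^\epsilon P(S)=\delta(\epsilon)$.
\end{proof}

\subsection{Poisson limit}
\begin{corollary}\label{cor:pois}
Suppose $\max\theta_i\to0$ and $\sum\theta_i^2\to\theta^2\in(0,\infty)$. Then
\[
\delta(\epsilon)\to1-e^\epsilon+2e^{\epsilon/2}\sinh G\;e^{-(G-\epsilon/2)\coth2G},
\qquad\text{where } G=\frac\epsilon2+\frac{\theta^2}8\coth G,\quad G>0 .
\]
\end{corollary}
\begin{proof}
We have $u_i=(1+o(1))(\theta_i^2/8)\coth G$, uniformly in $i$ and locally uniformly in $G>0$. So the roots of the monotone equations \eqref{eq:G} converge to the stated root. The logarithm of the $i$th factor in \eqref{eq:main} is $-u_i\coth2G+O(u_i^2)$.
\end{proof}

For the extremal mechanisms the number of ones is a sufficient statistic. Its two distributions converge to Poisson laws with means $\lambda=(2G-\epsilon)/(e^{4G}-1)$ and $e^{4G}\lambda$.

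\subsection{Gaussian mechanism}
Gaussian DP (GDP) \citep{drs} has the same rule for budgets as Rao DP, and the two agree on the Gaussian mechanism. Their guarantees are different. Letting $G\to\infty$ in Example~\ref{ex:B} gives $P_i(1)\to0$ and $Q_i(1)\to1-B_i^2$. Hence $\delta(\epsilon)\geq1-\prod B_i^2$ for every $\epsilon$, while any GDP guarantee has $\delta\to0$ as $\epsilon\to\infty$. For one release this effect is noted by \citet{deng}. Table~\ref{tab}, which follows from Corollary~\ref{cor:pois}, shows that the guarantees also differ at $\epsilon=0$. For large $\theta$, our lower bound on the sum of an adversary's two error probabilities is asymptotically twice the previous one.

\begin{table}[ht]
\centering
\caption{Total variation guarantees for many small releases with $\theta^2=\sum\theta_i^2$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}\hline
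 & $\delta(0)$ as $\theta\to0$ & $1-\delta(0)$ as $\theta\to\infty$\\\hline
Previous bound (exact with adaptivity) & $\theta/2$ & $\frac12e^{-\theta^2/4}$\\
\textbf{Theorem~\ref{thm:main} (exact)} & $\theta/\sqrt{2e}$ & $e^{-\theta^2/4}$\\
$\theta$-GDP & $\theta/\sqrt{2\pi}$ & $\sqrt{8/\pi}\,\theta^{-1}e^{-\theta^2/8}$\\\hline
\end{tabular}
\end{table}

\section{Discussion}
We have determined exactly which $(\epsilon,\delta)$ guarantees follow from a list of Rao budgets, with and without adaptivity. For independent releases the list says strictly more than its total, and the guarantee can be evaluated by bisection even when the budgets differ.

These are worst case statements. A curator who knows that every release is Gaussian should account with GDP. It would be natural to seek a similar formula for non-adaptive composition under R\'enyi divergences of orders other than $1/2$. Our proof uses the symmetry of the affinity in $P$ and $Q$, and does not cover them.

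\appendix

\section{The Exponential Path of One Mechanism}\label{app:one}
Let $(P,Q)$ have positive masses on two or three points, with half privacy losses $\ell_1<\ell_2<\cdots$ and affinity $B\in(0,1)$. Put
\[
\pi_j=\sqrt{P_jQ_j},\qquad M(z)=\sum_j\pi_je^{z\ell_j},\qquad R_z(j)=\pi_je^{z\ell_j}/M(z).
\]
Then $R_{-1}=P$, $R_1=Q$, $M(\pm1)=1$ and $M(0)=B$. Write $\mbE_z$ for expectation under $R_z$. For $z\geq0$ define $\kappa$ and $\sigma$ by
\[
M(\pm z)=Be^{\kappa(z)\mp\sigma(z)}.
\]
Write the $j$th gap $[\ell_j,\ell_{j+1}]$ as $[c_j-g_j,c_j+g_j]$, and set
\begin{equation}\label{eq:n}
n_j(z)=M(z)e^{-zc_j}\frac{d}{dz}R_z(\ell>c_j)
=\frac{e^{-zc_j}}{M(z)}\sum_{r\leq j<s}\pi_r\pi_s(\ell_s-\ell_r)e^{z(\ell_r+\ell_s)}>0 .
\end{equation}
Finally let $N(z)=\sum_jn_j(z)\sinh g_j$.

\begin{lemma}\label{lem:one}
Suppose that $\mcB(G,u)$ also has affinity $B$, and that $|\ell_j|\leq v=2G-u$ for all $j$. Put $f=N\cosh G/\sinh v$. There is $U\in C^1[0,1]$ with $U(0)=0$ such that, for $0<z\leq1$,
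\begin{align}
U+|\sigma|&\leq zu,\label{eq:i}\\
U'\cosh Gz-\kappa'\sinh Gz&=f(z)+f(-z),\label{eq:ii}\\
\kappa'\cosh Gz-U'\sinh Gz&\geq|f(z)-f(-z)|.\label{eq:iii}
\end{align}
\end{lemma}

\begin{proof}
Define $U$ by \eqref{eq:ii} and $U(0)=0$. Exchanging $P$ and $Q$ preserves the hypotheses, $\kappa$ and $U$. It changes the sign of $\sigma$ and exchanges $f(z)$ with $f(-z)$.

Let $d(z)=\arccos e^{-\kappa(z)}$. This is the angle between $\sqrt{R_{-z}}$ and $\sqrt{R_z}$. Keep $c=G-u$, and define $a\geq0$ and $C\in(\frac12,1]$ by
\[
e^{-2a}=\frac{\sinh u}{\sinh v},\qquad C=e^{-a}\cosh a=\frac1{1+\tanh a}.
\]
Since $\sin d(1)=\sqrt{\sinh u\sinh v}/\cosh G$, we have $f=e^{-a}N/\sin d(1)$.

A star marks quantities computed for $\mcB(G,u)$ itself. We have $M^*(z)=Be^{zc}\cosh(a-Gz)/\cosh a$. With $\beta=\sigma^*+zc$, this gives
\begin{equation}\label{eq:star}
\tan d^*=\frac{\sinh Gz}{\cosh a},\qquad \tanh\beta=\tanh a\tanh Gz,\qquad e^{\kappa^*}\cosh\beta=\cosh Gz .
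\end{equation}

\emph{Step 1: two moment inequalities.}
For every real $x$ we have $\mbE_0\cosh(\ell-x)=\cosh x/B$. The function $t\mapsto\cosh(z\arcosh t)$ is concave on $[1,\infty)$, since $\sinh zy/\sinh y$ is nonincreasing in $y>0$. For the starred pair $|\ell-c|$ is constant. So Jensen's inequality shows that $\mbE_0\cosh z(\ell-c)$ is at most its starred value. Also $|\ell+u|$ lies in $[0,2G]$, and for the starred pair it takes only the two end values. So $\mbE_0\cosh z(\ell+u)$ is at least its starred value. Applying both facts to $(P,Q)$ and to $(Q,P)$ gives
\begin{equation}\label{eq:mom}
e^{\kappa}\cosh(|\sigma|+zc)\leq e^{\kappa^*}\cosh(\sigma^*+zc),\qquad
e^{\kappa}\cosh(zu-|\sigma|)\geq e^{\kappa^*}\cosh(zu-\sigma^*).
\end{equation}
Put $\Delta=\kappa-\kappa^*$ and $\omega=\sigma^*-|\sigma|$. The ratio $\cosh(x+zc)/\cosh(x-zu)$ is strictly increasing in $x$, so dividing the two inequalities gives $\omega\geq0$. The first inequality and the convexity of $\log\cosh$ give
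\begin{equation}\label{eq:Delta}
\Delta\leq\log\cosh\beta-\log\cosh(\beta-\omega)\leq\omega\tanh\beta\leq\omega\tanh Gz .
\end{equation}

\emph{Step 2: a pointwise bound on $f$.}
Every gap has $g_j\leq G$. Otherwise $|c_j|\leq v-g_j<c$, and we get the contradiction
\[
\cosh g_j\leq\mbE_0\cosh(\ell-c_j)=\cosh c_j/B<\cosh G .
\]
Let $\nu_j^\pm=2n_j(\pm z)\sinh(zg_j)/B$ and $\nu^\pm=\sum_j\nu_j^\pm$. Summation by parts in the identity
\[
\sum_je^{-z\ell_j}\frac{d}{dz}R_z(j)=\frac{B}{M(z)}(\mbE_0\ell-\mbE_z\ell)
\]
shows that $\nu^+=\mbE_z\ell-\mbE_0\ell$, and likewise $\nu^-=\mbE_0\ell-\mbE_{-z}\ell$. Hence $2\kappa'=\nu^++\nu^-$. Moreover
\begin{equation}\label{eq:lam}
f(\pm z)=\frac12\sum_j\lambda_j\nu_j^\pm,\qquad
\lambda_j:=\frac{e^{-a}\sinh g_j}{\tan d(1)\sinh zg_j}\leq\lambda^*:=\frac{C}{\sinh Gz}.
\end{equation}
The inequality uses $g_j\leq G$ and $\tan d(1)=\sinh G/\cosh a$. Substituting into \eqref{eq:ii} gives
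\begin{equation}\label{eq:rho}
U'\leq\rho\kappa',\qquad \rho(z):=C\coth Gz+(1-C)\tanh Gz,
\end{equation}
with equality for the starred pair. Since $C\geq\frac12$, the function $\rho$ is decreasing. By \eqref{eq:star}, both $\rho\,(\kappa^*)'$ and $G-\beta'$ equal $G(C+\sinh^2Gz)/(\cosh^2a+\sinh^2Gz)$. Therefore
\[
U^*=Gz-\beta=zu-\sigma^*,
\]
and \eqref{eq:i} is the statement $U-U^*\leq\omega$.

\emph{Step 3: an integrated bound on $f$.}
We claim that
\begin{equation}\label{eq:F}
F(z):=\int_{-z}^zf\leq e^{-a}d(z),
\end{equation}
with equality for pairs on two points. For two points, $2\sqrt{\pi_1\pi_2}\sinh g_1=\sin d(1)$. So $N/\sin d(1)$ is the derivative of $\arcsin\sqrt{R_z(2)}$, which proves equality.

For three points consider the plane curve
\[
r(z)=\big(\sqrt{\pi_1/\pi_2}\,e^{-zg_1},\ \sqrt{\pi_3/\pi_2}\,e^{zg_2}\big),\qquad Z=1+|r|^2 .
\]
Then $\sqrt{R_z}=(r_1,1,r_2)/\sqrt Z$ and $M=\pi_2e^{z\ell_2}Z$. Write
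\[
r(1)-r(-1)=2\big(-r_1(0)\sinh g_1,\ r_2(0)\sinh g_2\big)=L\,(e_1,e_2),
\]
with $L>0$ and $(e_1,e_2)$ a unit vector. Use the orthonormal coordinates $x=e_1r_1+e_2r_2$ and $y=e_2r_1-e_1r_2$. Since $e_1<0<e_2$, along the curve $x$ is increasing and $y$ is positive. Also $x'y''-y'x''=g_1g_2(g_1+g_2)r_1r_2>0$, so the curve is a convex graph over $x$. Its ends have the same height $p=y(\pm1)$. Thus $0<y\leq p$ on the curve and on its chords.

From \eqref{eq:n}, $n_j=(-1)^j\pi_2r_j(0)(2r_j'-r_jZ'/Z)$. It follows that
\[
N\,dz=\pi_2L\,\Omega,\qquad \Omega:=dx-\frac{x\,dZ}{2Z}=\frac{(1+y^2)\,dx-xy\,dy}{Z}.
\]
The equation $M(1)M(-1)=1$ gives $\pi_2=(Z(1)Z(-1))^{-1/2}$. Computing the cross product of $\sqrt P$ and $\sqrt Q$ then gives $\sin d(1)=\pi_2L\sqrt{1+p^2}$. Hence $f\,dz=e^{-a}\Omega/\sqrt{1+p^2}$.

The exterior derivative of $\Omega$ is $-(y/Z)\,dx\wedge dy$, and the arc from $r(-z)$ to $r(z)$ lies below its chord. By Green's theorem, the integral of $\Omega$ along the arc is at most its integral along the chord. The chord corresponds to a great circle arc of length $d(z)$. The metric of the unit sphere in these coordinates is
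\[
ds^2=\frac{(1+y^2)\,dx^2-2xy\,dx\,dy+(1+x^2)\,dy^2}{Z^2},
\]
and $(1+y^2)\,ds^2-\Omega^2=dy^2/Z\geq0$. So the integral along the chord is at most $\sqrt{1+p^2}\,d(z)$. This proves \eqref{eq:F}.

\emph{Step 4: proof of \eqref{eq:i}.}
The sign of $\Delta$ is that of the even exponential sum
\[
H(z)=M(z)M(-z)-M^*(z)M^*(-z).
\]
Only the exponents $0$ and $\pm2G$ can have negative coefficients. By Descartes' rule of signs, the number of real zeros of a nonzero exponential sum, counted with multiplicity, is at most the number of sign changes in its coefficients. So, unless it vanishes identically, $H$ has at most six zeros, and at most four if its leading coefficient is negative. It has a double zero at $0$ and zeros at $\pm1$.

Suppose $H(s)<0<H(t)$ with $0<s<t<1$. Then $H$ has six zeros, its leading coefficient is positive, and $1$ is its last zero and is simple. But then $H<0$ on $(1,\infty)$, a contradiction. So there is $z_1\in[0,1]$ with $\Delta\geq0$ on $[0,z_1]$ and $\Delta\leq0$ on $[z_1,1]$.

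For $0<z\leq z_1$ we have $d\geq d^*$, so $\Delta=\int_{d^*}^{d}\tan t\,dt\geq(d-d^*)\tan d^*$. With \eqref{eq:star} and \eqref{eq:F} this gives $(F-F^*)\sinh Gz\leq C\Delta\leq\Delta$. Integration by parts in the definition of $U$ gives
\[
U(z)=\frac{F(z)}{\cosh Gz}+\kappa(z)\tanh Gz+G\int_0^z\frac{F(s)\sinh Gs-\kappa(s)}{\cosh^2Gs}\,ds .
\]
Subtract the starred version. The integral contributes at most zero, so \eqref{eq:Delta} yields
\[
U-U^*\leq\Delta\coth Gz\leq\omega .
\]
In particular $U(z_1)\leq U^*(z_1)$, because $\Delta(z_1)=0$. For $z>z_1$, \eqref{eq:rho} gives
\[
U(z)-U^*(z)\leq\int_{z_1}^z\rho\Delta'=\rho(z)\Delta(z)-\int_{z_1}^z\rho'\Delta\leq0\leq\omega .
\]
If $z_1=0$, the boundary term at $0$ vanishes because $\Delta(z)=O(z^2)$. This proves \eqref{eq:i}.

\emph{Step 5: the inequality $\nu^+\leq e^{2\beta}\nu^-$.}
Fix $z$ and let $\psi(x)=2e^{-\kappa}\cosh(zx+\sigma-\beta)-2\cosh\beta$. Then
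\[
\mbE_0\psi(\ell)=0,\qquad \mbE_0[\ell\psi(\ell)]=e^{-\beta}\nu^+-e^{\beta}\nu^- .
\]
Since $\sigma^*\leq\beta\leq Gz$, we have $|zv+\sigma-\beta|=|Gz-\sigma^*+\sigma|\leq Gz-\omega$. The ratio $\cosh(x-\omega)/\cosh x$ is nonincreasing in $x$, and $zu-|\sigma|\leq Gz$. So the second inequality of \eqref{eq:mom} gives
\[
\frac{\cosh(Gz-\omega)}{\cosh Gz}\leq\frac{\cosh(zu-\sigma^*)}{\cosh(zu-|\sigma|)}\leq e^{\Delta}.
\]
By the last identity of \eqref{eq:star}, $\psi(v)\leq0$. Since $\psi$ is convex and tends to $+\infty$ at $-\infty$, there is $x_0\leq v$ such that $(x-x_0)\psi(x)\leq0$ for all $x\leq v$. Taking expectations proves the claim.

\emph{Step 6: proof of \eqref{eq:iii}.}
By \eqref{eq:ii} and the symmetry in $P$ and $Q$, it suffices to show $f(z)e^{Gz}-f(-z)e^{-Gz}\leq\kappa'$. By \eqref{eq:lam} this reads
\begin{equation}\label{eq:goal}
\sum_j\lambda_j\big(\nu_j^+e^{Gz}-\nu_j^-e^{-Gz}\big)\leq\sum_j(\nu_j^++\nu_j^-).
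\end{equation}
From \eqref{eq:star}, $\lambda^*\sinh(\beta+Gz)=\cosh\beta$. Checking the two extreme rays of the cone below, we obtain
\begin{equation}\label{eq:cone}
\lambda^*(se^{Gz}-te^{-Gz})\leq s+t\qquad\text{whenever }0\leq s\leq e^{2\beta}t .
\end{equation}
If every bracket on the left of \eqref{eq:goal} is nonnegative, replace each $\lambda_j$ by $\lambda^*$ and apply \eqref{eq:cone} to $(\nu^+,\nu^-)$. Step 5 permits this.

Otherwise some gap has $\nu_j^+/\nu_j^-<e^{-2Gz}$, and its term on the left is negative. It remains to treat the other gap, if there is one. By \eqref{eq:n}, $Mn_1$ is a positive combination of exponentials with exponents $\ell_2-g_1$ and $\ell_3-g_1$. For $Mn_2$ the exponents are $\ell_1+g_2$ and $\ell_2+g_2$. An exponent of the first kind differs from one of the second kind by at most $g_1+g_2\leq v$. So $|(\log(n_1/n_2))'|\leq v$, and the other gap $l$ has
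\[
\nu_l^+/\nu_l^-\leq e^{2zv-2Gz}=e^{2zc}\leq e^{2\beta},
\]
where we used $\sigma^*\geq|\sigma|\geq0$. Its term is either negative or, by \eqref{eq:cone}, at most $\nu_l^++\nu_l^-$. Thus \eqref{eq:goal} holds term by term.
\end{proof}

\section{Proofs}\label{app:proofs}
We now prove the upper bound in Theorem~\ref{thm:main}, assuming only that the $i$th pair has affinity at least $B_i$. From here on the index $i$ labels mechanisms. For $\mathbf B=(B_1,\dots,B_k)$ let $T(\mathbf B)$ be the right side of \eqref{eq:main} at $\epsilon=0$.

\begin{lemma}\label{lem:T}
For $k\geq2$ the function $T$ is smooth on $(0,1)^k$, and with $v_i=2G-u_i$,
\[
-\frac{\partial T}{\partial B_i}=\frac{T}{\cosh v_i-B_i}.
\]
Moreover $T\to1$ as $\min_iB_i\to0$.
\end{lemma}
\begin{proof}
Since $k\geq2$, every $u_i<G$, and the implicit function theorem applies to \eqref{eq:G}. For the pair $\mcB(G,u)$, differentiation in $G$ and $c$ together with \eqref{eq:aff} gives
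\[
d\log\frac{\sinh v}{\sinh2G}=-\frac{dB}{\sinh v\tanh G}-\coth G\,du .
\]
Indeed, both sides equal $\coth v\,dc+(\coth v-2\coth2G)\,dG$. Sum over $i$. Because $\sum du_i=dG$, the last terms cancel $d\log\sinh G$, and \eqref{eq:aff} gives the formula.

For the pairs $\mcB(G,u_i)$ we have $T=(1-e^{-2G})\prod P_i(0)$ and $P_i(1)=(e^{2u_i}-1)/(e^{4G}-1)\leq e^{-2G}$. As $G\geq\arcosh(1/\min_iB_i)$, the limit follows.
\end{proof}

\begin{theorem}\label{thm:TV}
If $B(P_i,Q_i)\geq B_i$ for all $i$, then $\mathrm{TV}(\bigotimes P_i,\bigotimes Q_i)\leq T(\mathbf B)$.
\end{theorem}

\begin{proof}
For $k=1$ we have $T=\tanh G=\sqrt{1-B_1^2}$, which is Lemma~\ref{lem:old}. Let $k\geq2$.

\emph{Step 1: a worst counterexample.}
For given lower bounds on the affinities, the supremum of the total variation is unchanged if each pair is restricted to three outputs. To see this, approximate an event by a finite union of rectangles and pass to finite partitions of the output spaces. By Cauchy--Schwarz this does not decrease affinities. Next fix all pairs but one, and multiply the two masses of each of its outputs $j$ by a factor $t_j\geq0$. Preserving the two total masses and the affinity imposes three linear constraints, and the total variation is linear in $(t_j)$. An optimal vertex has at most three nonzero entries. This reduction goes back to \citet{hoeffding}.

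Suppose the theorem fails at $\mathbf B^0\in(0,1)^k$. Extend $T$ continuously by $1$ where some $B_i=0$. Maximize $\mathrm{TV}-T(\mathbf B)$ over $\mathbf B\in\prod[0,B_i^0]$ and over pairs on three outputs with affinities at least $B_i$. By compactness there is a maximizer. Write $V$ for its total variation and $T$ for $T(\mathbf B)$. Then $V>T$, so every $B_i$ is positive. The product pair therefore has positive affinity, and $V<1$.

\emph{Step 2: optimality conditions.}
Fix $i$, and let $P_{-i},Q_{-i}$ be the product laws of the other outputs. For $x,y\geq0$ put
\[
h(x,y)=\sum_w\big(xP_{-i}(w)-yQ_{-i}(w)\big)_+ ,
\]
so that $V=\sum_jh(P_i(j),Q_i(j))$. Let $\Phi(p,q,b)$ be the supremum of $\sum_jh(x_j,y_j)$ over finite nonnegative families with $\sum x_j=p$, $\sum y_j=q$ and $\sum\sqrt{x_jy_j}\geq b$. This function is finite on its domain, positively homogeneous and superadditive, hence concave. The point $(1,1,B_i)$ is interior to its domain. By Step 1, for $0<b\leq B_i$,
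\[
\Phi(1,1,b)\leq V+T(B_1,\dots,b,\dots,B_k)-T,
\]
with equality at $b=B_i$. At an interior point, every directional derivative of a concave function is attained by a supergradient. So $\Phi$ has a supergradient $(A,A',-2m_i)$ at $(1,1,B_i)$ with
\begin{equation}\label{eq:m}
2m_i\leq-\partial T/\partial B_i .
\end{equation}
Homogeneity gives $V=A+A'-2m_iB_i$ and
\begin{equation}\label{eq:maj}
h(x,y)\leq Ax+A'y-2m_i\sqrt{xy}\qquad(x,y\geq0).
\end{equation}
Since $h(x,y)\geq(x-y)_+$, we have $A\geq1$ and $A'\geq0$. So $V<1$ forces $m_i>0$. Summing \eqref{eq:maj} over the outputs shows that the $i$th affinity equals $B_i$, and that \eqref{eq:maj} is an equality at every output.

Equality cannot occur at $(x,0)$ with $x>0$. It would give $A=1$, and then \eqref{eq:maj} would fail for small $y>0$. Equality at $(0,y)$ with $y>0$ would give $A'=0$ and is excluded in the same way. Discard null outputs and merge outputs with equal likelihood ratio. Each pair is now of the kind treated in Appendix~\ref{app:one}, and we use that notation with an extra index $i$.

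Let $E_{ij}=\{P_{-i}>e^{2\ell_{ij}}Q_{-i}\}$. The linear function $xP_{-i}(E_{ij})-yQ_{-i}(E_{ij})$ lies below $h$, and it meets the right side of \eqref{eq:maj} at $(P_i(j),Q_i(j))$. The two gradients agree there, so
\begin{equation}\label{eq:foc}
P_{-i}(E_{ij})=A-m_ie^{\ell_{ij}},\qquad Q_{-i}(E_{ij})=m_ie^{-\ell_{ij}}-A'.
\end{equation}
An upper level set of $P_{-i}/Q_{-i}$ has at least as much mass under $P_{-i}$ as under $Q_{-i}$. Hence
\begin{equation}\label{eq:range}
V\geq2m_i(\cosh\ell_{ij}-B_i).
\end{equation}

\emph{Step 3: the comparison pairs.}
Let $G,u_i,v_i$ be the parameters of $T$ at $\mathbf B$. Define $\hat v_i>0$ by $\cosh\hat v_i=B_i+V/(2m_i)$. By \eqref{eq:m}, Lemma~\ref{lem:T} and $V>T$, this is possible and $\hat v_i>v_i$. By \eqref{eq:range}, $|\ell_{ij}|\leq\hat v_i$.

Let $\mcB(\hat G_i,\hat u_i)$ be the pair with affinity $B_i$ and upper loss $\hat v_i$. By Example~\ref{ex:B}, $\hat G_i>G$ and $\hat u_i<u_i$. Therefore
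\begin{equation}\label{eq:order}
\sum_i\hat u_i<G<\min_i\hat G_i .
\end{equation}
Apply Lemma~\ref{lem:one} to the $i$th pair and $\mcB(\hat G_i,\hat u_i)$, obtaining $f_i$ and $U_i$. By \eqref{eq:aff},
\begin{equation}\label{eq:norm}
2m_iN_i=Vf_i/\sinh\hat G_i\leq Vf_i/\sinh G .
\end{equation}

\emph{Step 4: the power of the best test along the path.}
Let $R_z=\bigotimes_iR_{i,z}$, and let $S$ be the event that the total privacy loss is nonnegative. Then $V=R_1(S)-R_{-1}(S)$. The $j$th gap of mechanism $i$ is pivotal for $S$ on the event $W_{ij}=E_{ij}\setminus E_{i,j+1}$. By \eqref{eq:foc},
\[
P_{-i}(W_{ij})=2m_ie^{c_{ij}}\sinh g_{ij},\qquad Q_{-i}(W_{ij})=2m_ie^{-c_{ij}}\sinh g_{ij}.
\]
For $|z|\leq1$, H\"older's inequality gives
\[
R_z(W_{ij})\prod_{l\neq i}M_l(z)=\sum_{W_{ij}}P_{-i}^{(1-z)/2}Q_{-i}^{(1+z)/2}\leq2m_ie^{-zc_{ij}}\sinh g_{ij}.
\]
The product rule and summation by parts, as in the Margulis--Russo formula, now yield
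\[
\frac d{dz}R_z(S)=\sum_{i,j}R_z(W_{ij})\,\frac d{dz}R_{i,z}(\ell>c_{ij})\leq\frac{\sum_i2m_iN_i(z)}{\prod_lM_l(z)} .
\]
Put $\sigma=\sum\sigma_i$ and $K=\sum(\kappa_i+\log B_i)$. Then $\prod M_l(\pm z)=e^{K\mp\sigma}$ and $K(1)=0$. Integrate over $[-1,1]$, use \eqref{eq:norm}, and divide by $V>0$. We obtain
\begin{equation}\label{eq:int}
\sinh G\leq\int_0^1e^{-K}\sum_i\big[f_i(z)e^{\sigma}+f_i(-z)e^{-\sigma}\big]\,dz .
\end{equation}

\emph{Step 5: the contradiction.}
Let $U=\sum U_i$ and $x_i=\hat G_iz-U$. By \eqref{eq:i} and \eqref{eq:order}, $x_i\geq|\sigma|$. Expand $\cosh U$ and $\sinh U$ using $U=\hat G_iz-x_i$, and apply \eqref{eq:ii} and \eqref{eq:iii}:
\begin{align*}
U_i'\cosh U-\kappa_i'\sinh U
&\geq[f_i(z)+f_i(-z)]\cosh x_i+|f_i(z)-f_i(-z)|\sinh x_i\\
&\geq f_i(z)e^{\sigma}+f_i(-z)e^{-\sigma}.
\end{align*}
Summing over $i$, the integrand in \eqref{eq:int} is at most $(e^{-K}\sinh U)'$. Hence
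\[
\sinh G\leq\sinh U(1)\leq\sinh\sum_i\hat u_i ,
\]
which contradicts \eqref{eq:order}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
The case $\epsilon=0$ is Theorem~\ref{thm:TV}. For $\epsilon>0$, take $G,u_i$ from \eqref{eq:G} and append the pair $\mcB(G,u_0)$ with $u_0=\epsilon/2$. Then $G,u_0,\dots,u_k$ solve \eqref{eq:G} for the $k+1$ affinities with $\epsilon$ replaced by $0$.

Let $\Pi$ be the product in \eqref{eq:main}, and let $\pi_0=\sinh(2G-u_0)/\sinh2G$. Given an event $S$ for the original outputs, apply Theorem~\ref{thm:TV} to the event $S^c\times\{0\}$. This gives
\[
\pi_0\big[e^{\epsilon/2}P(S^c)-e^{-\epsilon/2}Q(S^c)\big]\leq2\pi_0\,\Pi\sinh G .
\]
Therefore
\[
Q(S)-e^\epsilon P(S)=1-e^\epsilon+e^\epsilon P(S^c)-Q(S^c)\leq1-e^\epsilon+2e^{\epsilon/2}\,\Pi\sinh G=\delta(\epsilon).\qedhere
\]
\end{proof}

\end{document}
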